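# On the Exact Sample Complexity of Lipschitz Constant Estimation with Limited Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy evaluations are needed to learn the Lipschitz constant of a function of $d$ variables with bounded second derivatives. Huang, Roberts and Calliess obtained the order $\epsilon^{-(d+4)}\log(1/\epsilon)$ for a search version of this problem under independent uniform sampling. We treat both that version and estimation of the constant itself, for arbitrary designs chosen in $r$ rounds. First, we determine the sample complexity up to constant factors for every noise level, confidence level and number of rounds. The logarithm is replaced by its $r$-th iterate, and it disappears for sequential designs. Second, we determine the sample complexity up to a factor $1+o(1)$ in three regimes, which include passive estimation and fully sequential sampling. Two constants appear, given by the lower and upper values of a design game. In dimension one we compute the first in closed form and show that the second is strictly larger. Both are attained by an algorithm called *Lipschitz Constant estimation by Screening and Elimination* (LCSE).

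## 1 Introduction

Lipschitz constants enter the guarantees of many methods in global optimisation, bandit learning and system identification. When the target is a black box, the constant has to be learned from evaluations, whose number is often the main cost.

Huang et al. (2023) studied this cost for functions on $[0,M]^d$ with second partial derivatives bounded by $K$. Without noise, they obtained the order $(MK/\epsilon)^d$. With Gaussian noise of variance $\sigma^2$, their Theorems 2.5 and 3.15 give the asymptotic order
$$\sigma^2M^dK^{d+2}\epsilon^{-(d+4)}\log(MK/\epsilon).$$
The lower bound assumes independent uniform inputs, and it concerns the search for a point of nearly maximal gradient norm. Neither the leading constant nor the optimal dependence on the confidence level is identified. Paquier et al. (2026) obtain the same passive rate for minimising a partial derivative, as part of a result for general Hölder classes. They also state that sequential designs cannot improve it, a point we return to in Section 4.1.

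Exact constants are known for related problems in which the design is not adaptive. These include sup-norm estimation (Korostelev (1993), Donoho (1994)), estimation of the maximum of a signal (Lepski (1993)), sup-norm testing (Lepski and Tsybakov (2000)) and testing monotonicity (Dümbgen and Spokoiny (2001)). We take from this literature the idea of expressing a minimax constant through an extremal problem in $L^2$.

Adaptivity is better understood for finitely many bandit arms. Median elimination removes the logarithm of the number of arms (Even-Dar et al. (2006)). Limiting the number of rounds produces iterated logarithms (Agarwal et al. (2017), Jin et al. (2019), Peng and Yang (2026)). Hassidim et al. (2020) obtain a leading constant that is optimal among elimination algorithms. Design games for the high-confidence limit go back to Chernoff (1959) and Garivier and Kaufmann (2016). The closest continuous result is that of Zhao (2026), who finds instance-dependent constants for fully sequential optimisation with a known Lipschitz bound, taking the confidence limit first.

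To our knowledge, none of these results gives the exact minimax cost of Lipschitz learning. Here neighbouring locations share information, the slope of the target is unbounded, and accuracy and confidence vary together.

### 1.1 Contributions and Outline of Paper

Let $n_r$ be the number of queries needed in $r$ rounds for accuracy $\epsilon$ and error probability $\delta$. Put $\Delta=2\epsilon$ for estimation and $\Delta=\epsilon$ for search, and let
$$N=\Big(\frac{MK}{\Delta}\Big)^d,\qquad \Lambda=\frac{2\sigma^2M^dK^{d+2}}{\Delta^{d+4}},\qquad \ell=\log\frac1\delta. \tag{1}$$
Write $\log^{(0)}x=x$, $\log^{(k+1)}x=\max\{1,\log(\log^{(k)}x)\}$ and $\log^{(\infty)}x=1$.

1. Theorems 2.5 and 3.2 show that, for both tasks and uniformly in $r$,
$$n_r\asymp N+\Lambda\big(\log^{(r)}N+\ell\big).$$
This contains the noiseless and Gaussian orders of Huang et al. (2023). It also shows that two rounds already beat the Gaussian order.

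2. Theorems 2.6 and 3.3 form our main result. Fix $M,K,\sigma>0$ and $r$, and let $\epsilon,\delta\to0$. Then $n_r=(1+o(1))\,n^*$ in each of the following regimes.

| Regime | Rounds | Task | Condition | $n^*$ |
|---|---|---|---|---|
| (A) | $r=1$ | estimation | none | $\frac{\Lambda}{\rho}\big(\sqrt{\log N+\ell}+\sqrt\ell\big)^2$ |
| (B) | $2\le r<\infty$ | both | $\ell=o(\log^{(r-1)}N)$ | $\frac{\Lambda}{\rho}\big(\sqrt{\log^{(r)}N}+\sqrt\ell\big)^2$ |
| (C) | $3\le r\le\infty$ | both | $\log^{(r-1)}N=o(\ell)$ | $\frac{\Lambda}{\kappa}\,\ell$ |

   For $r=\infty$, the condition in (C) always holds.

3. Section 2.2 defines the constants $\rho\le\kappa$, which depend only on the dimension and the norm. For $d=1$ we give $\rho$ in closed form and prove that $\rho<\kappa$.

4. Section 4 discusses consequences for optimisation and system identification.

All proofs are in the appendices.

## 2 Assumptions and Sample Complexity Lower Bounds

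### 2.1 Basic Assumptions

Fix $d\ge1$ and $p\in[1,\infty]$, and let $q$ be the conjugate exponent. Write $C^2(\Omega,K)$ for the $C^2$ functions on $\Omega$ with $|\partial_i\partial_jf|\le K$ for all $i,j$, and put $L_\Omega(f)=\sup_\Omega\|\nabla f\|_q$. On a cube or on $\mathbb R^d$, this is the best Lipschitz constant for $\|\cdot\|_p$. We omit $\Omega$ when it is the whole domain, and write $Q_R=[0,R]^d$.

**Assumption 1** *(Functional) The target $f$ belongs to $C^2(Q_M,K)$, where $K>0$ is known.*

**Assumption 2** *(Oracle) A query at $x\in Q_M$ returns $f(x)$ plus a fresh independent $\mathcal N(0,\sigma^2)$ variable, where $\sigma\ge0$ is known.*

**Definition 2.1** *(Algorithms and Sample Complexity) An $r$-round algorithm submits at most $r$ batches of queries. Each batch may depend on earlier responses and on a random seed. The case $r=\infty$ places no limit on the number of batches. There are two tasks:*

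- *Estimation: return $\hat L$ with $|\hat L-L(f)|\le\epsilon$.*
- *Search: return $\hat x$ with $L(f)-\|\nabla f(\hat x)\|_q\le\epsilon$.*

*For either task, $n_r=n_r(\epsilon,\delta)$ is the least $n$ such that some $r$-round algorithm always uses at most $n$ queries and succeeds with probability at least $1-\delta$ for every target.*

**Normalised units.** Replacing $f$ by $x\mapsto K\Delta^{-2}f(\Delta x/K)$ gives a target in $C^2(Q_T,1)$, observed with noise of standard deviation $s$, where
$$T=MK/\Delta,\qquad s=\sigma K/\Delta^2,\qquad N=T^d,\qquad\Lambda=2s^2N.$$
An output has *tolerance $t$* if its estimation error is at most $t/2$, or its search loss is at most $t$. Both tasks ask for tolerance 1. The algorithms and proofs use these units.

Multiplying $\epsilon$ by a fixed $t$ preserves each regime and multiplies $n^*$ by $t^{-d-4}(1+o(1))$. It therefore suffices to prove the asymptotic bounds for tolerances arbitrarily close to 1.

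### 2.2 Two Extremal Constants

For $f\in C^2(Q_R,1)$ and a probability measure $\mu$ on $Q_R$, called a design, let
$$\mathrm{Alt}(f)=\{g\in C^2(Q_R,1):L(g)>L(f)+1\},\qquad \mathcal E(f,\mu)=\inf_{g\in\mathrm{Alt}(f)}\int(g-f)^2d\mu .$$
Choosing the design before or after seeing $f$ gives the two values
$$\tau_R^0=\sup_\mu\inf_f\mathcal E(f,\mu),\qquad\tau_R=\inf_f\sup_\mu\mathcal E(f,\mu).$$

**Definition 2.2** *(Constants) A pair $F,G\in C^2(\mathbb R^d,1)$ is admissible if both functions have compact support and $L(G)>L(F)+1$. Set*
$$\rho=\inf_{(F,G)\text{ admissible}}\int_{\mathbb R^d}(G-F)^2,\qquad\kappa=\sup_{R\ge1}R^d\tau_R .$$

**Proposition 2.3** *(Values of the Design Game) We have $0<\rho\le\kappa<\infty$. As $R\to\infty$, $R^d\tau_R^0\to\rho$ and $R^d\tau_R\to\kappa$.*

**Proposition 2.4** *(Dimension One) Let $d=1$ and $\xi=\sqrt{(\sqrt{33}-1)/24}$. Then*
$$\rho=\frac4{15}+\frac{3\xi^2+12\xi+8}{30(1+\xi)^{3/2}}=0.53406\ldots,\qquad\rho<\kappa<0.5368 .$$

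### 2.3 Lower Bounds

**Theorem 2.5** *(Sample Complexity Bound – Finite Sample) There is $c=c(d,p)>0$ such that, for both tasks and all $\epsilon\le cMK$, $\delta\le1/4$, $\sigma\ge0$ and $1\le r\le\infty$,*
$$n_r\ge c\big[N+\Lambda(\log^{(r)}N+\ell)\big].$$

**Theorem 2.6** *(Sample Complexity Bound – Exact Constants) In each of the regimes (A), (B) and (C), $n_r\ge(1-o(1))\,n^*$.*

The Fano argument of Huang et al. (2023) does not extend to adaptive designs, because an algorithm can concentrate its queries near whichever perturbation is actually present. We instead bound how fast the likelihood ratio of that perturbation can grow from round to round.

In regime (B), the later rounds cannot make up for an insufficient first round. The first design is chosen without knowledge of $f$, which leads to $\rho$. In regime (C), one round can be spent learning the shape of $f$, which leads to $\kappa$.

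## 3 Lipschitz Constant estimation by Screening and Elimination (LCSE)

### 3.1 Overview

LCSE spends almost its whole budget on one screening round, which gives an upper confidence bound for the Lipschitz constant on each of many large blocks. A vanishing fraction of the blocks is then passed to an elimination routine, whose constant factors do not affect the leading term. The routine adapts the schedules of Even-Dar et al. (2006) and Agarwal et al. (2017). Letting an initial elimination stage dominate the cost is an idea also used by Hassidim et al. (2020).

**Algorithm 1** (Elimination). *Input:* $m$ cubes of side $h$ with lowest corners $x_i$, a number of rounds $r$, and $\delta$.

Put $m_1=m$. For $t=1,2,\dots$:

1. Set $m_{t+1}=\lceil m/(8^t\log^{(r-t)}m)\rceil$ and $\delta_t=2^{-t-1}\delta\, m_{t+1}/m_t$.
2. For each surviving cube, query each of $x_i,x_i+he_1,\dots,x_i+he_d$ exactly
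$$k_t=1+\big\lfloor8d^24^ts^2h^{-4}\log(2(d+1)/\delta_t)\big\rfloor$$
times. Let $\hat\vartheta_i$ be the $q$-norm of the forward-difference gradient of these sample means.
3. Keep the $m_{t+1}$ cubes with the largest $\hat\vartheta_i$. If $m_{t+1}=1$, return $\hat x=x_i$ and $\hat\vartheta=\hat\vartheta_i$ for the remaining cube.

**Algorithm 2** (LCSE).

1. Cover $Q_T$ by $m=\lceil T/R\rceil^d$ blocks, each a translate of $Q_R$ contained in $Q_T$. Blocks use separate queries even where they overlap.
2. Choose a finitely supported design on each block. In regimes (A) and (B), it nearly attains $\tau^0_R$. In regime (C), it is tailored to a fit of $f$ from a cheap pilot round.
3. Sample each block $Q$. Let $U_Q$ be the supremum of $L_Q(g)$ over the $g\in C^2(Q,1)$ in a least squares confidence set.
4. If $r=1$, return $\max_QU_Q-\frac12$.
5. Otherwise, keep the $m'$ blocks with the largest $U_Q$, divide them into small cubes and run Algorithm 1. Return its point $\hat x$ for search, or $\hat\vartheta+\frac12$ for estimation.

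The confidence sets and parameters are specified in Appendix B.

### 3.2 General Theoretical Analysis

**Proposition 3.1** *(Elimination Guarantee) Let $\Omega$ be the union of the input cubes and let $\delta\le1/4$. Algorithm 1 uses at most $r$ rounds and at most*
$$C(d)\,m\big[1+s^2h^{-4}(\log^{(r)}m+\ell)\big]$$
*queries. For every $\lambda\ge1$, with probability at least $1-\delta^{\lambda^2}$, both $|\hat\vartheta-L_\Omega(f)|$ and $L_\Omega(f)-\|\nabla f(\hat x)\|_q$ are at most $4d^2h\lambda$.*

**Theorem 3.2** *(Finite Sample Guarantee) In the setting of Theorem 2.5, $n_r\le C(d)\big[N+\Lambda(\log^{(r)}N+\ell)\big]$.*

### 3.3 LCSE and Sample Complexity Upper Bound

**Theorem 3.3** *(Asymptotic Sample Complexity – Exact Constants) In each of the regimes (A), (B) and (C), LCSE can be tuned to solve the task with $(1+o(1))\,n^*$ queries. Hence $n_r=(1+o(1))\,n^*$.*

**Remark 3.4** *(Explicit Form) Consider estimation with $d=1$ and finite $r$, and let $\delta\to0$ so slowly that $\ell=o(\log^{(r)}N)$. Then*
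$$n_r\sim\frac1{16\rho}\,\frac{\sigma^2MK^3}{\epsilon^5}\log^{(r)}\frac1\epsilon,\qquad\frac1{16\rho}=0.1170\ldots$$
*For $r=1$, the corresponding unoptimised constant in Corollary 3.16 of Huang et al. (2023) is at least $2^{22}$.*

**Remark 3.5** *(Estimation and Search) In regimes (B) and (C), search costs asymptotically $2^{d+4}$ times as much as estimation at the same $\epsilon$ and $\delta$.*

## 4 Connections to Machine Learning and Related Fields

### 4.1 Global Optimisation

Algorithm 1 also minimises a partial derivative, if the norm in step 2 is replaced by minus the corresponding difference quotient. The proof of Proposition 3.1 is unchanged and needs only a Lipschitz gradient. Taking $r=\infty$ and $\delta=1/4$, and integrating the tail bound over $\lambda$, gives expected simple regret $O(n^{-1/(d+4)})$ from $n$ queries.

For smoothness 2 and first derivatives, Theorem 3 of Paquier et al. (2026) states a lower bound of order $(\log n/n)^{1/(d+4)}$ for all sequential designs. The bound just obtained shows that this statement cannot hold as written. Their passive upper bounds are unaffected.

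### 4.2 System Identification

Set-membership methods (Milanese and Novara (2004)) need a valid upper bound on $L(f)$. A number $\bar L$ lies in $[L(f),L(f)+\Delta]$ exactly when $\bar L-\Delta/2$ estimates $L(f)$ to within $\Delta/2$. Our formulas therefore give the exact cost of a bound that, with probability $1-\delta$, is valid and has slack at most $\Delta$.

## 5 Conclusions

We have determined the order of the sample complexity of Lipschitz learning for every number of rounds, and its leading term in three regimes.

In the remaining cases we determine only the order. These include fixed $\delta$, one-round search, the transition $\ell\asymp\log^{(r-1)}N$, and two rounds with $\ell\gg\log N$. We have a closed form only for $\rho$ in dimension one, and we do not know whether $\rho<\kappa$ for $d\ge2$. We make no claim about the computational cost of the screening step.

## A Proofs: Lower Bounds on Sample Complexity

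We say that a function has *curvature at most $k$* if it is $C^1$ and its weak second partial derivatives are bounded in absolute value by $k$. The letters $c,C$ denote positive constants that may change between occurrences.

### A.1 The Extremal Constants

**Lemma A.1** *(Local Inequality) Let $\psi$ have curvature at most 4 on a cube $Q$ of side $h$. Let $\nu$ be the uniform distribution on $Q$ or on its vertices. Then*
$$\sup_Q|\psi|+hL_Q(\psi)\le C(d)\big(h^2+\|\psi\|_{L^2(\nu)}\big).$$
*In particular, for each $\eta\in(0,1]$ there are $h_\eta\in(0,1]$ and $c_\eta>0$ such that $h=h_\eta$ and $L_Q(\psi)\ge\eta$ imply $\int_Q\psi^2\ge c_\eta$.*

**Proof** For affine functions the inequality holds without the term $h^2$, by scaling and equivalence of norms in finite dimension. A general $\psi$ differs from a tangent affine function by $O(h^2)$ in value and $O(h)$ in gradient. For the last claim, take $h_\eta=\min\{1,\eta/(2C(d))\}$. ∎

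Let $E$ be the set of extreme points of the unit $\|\cdot\|_p$-ball. It is compact, and $\|z\|_q=\max_{u\in E}u\cdot z$. Write $\partial_u=u\cdot\nabla$.

**Lemma A.2** *(Localisation) Let $u\in E$, and let $f,g$ have curvature at most 1 on $\mathbb R^d$. If $\partial_uf\le0$ everywhere and $\partial_ug(0)\ge1$, then $\int(g-f)^2\ge\rho$.*

**Proof** Write $\langle x\rangle=(1+\|x\|_2^2)^{1/2}$. Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For small $\eta>0$, put $\chi_\eta(x)=\phi(\eta\log\langle x\rangle)$. This cutoff equals 1 near 0, vanishes for $\langle x\rangle\ge S:=e^{2/\eta}$, and satisfies
$$|\nabla\chi_\eta|\le C\eta\langle x\rangle^{-1},\qquad|\nabla^2\chi_\eta|\le C\eta\langle x\rangle^{-2}.$$
The constants $C$ below do not depend on $\eta$.

*Step 1: bounded gradients.* The functions $f,g$ are $O(\langle x\rangle^2)$ and their gradients are $O(\langle x\rangle)$. Hence $\chi_\eta f$ and $\chi_\eta g$ have curvature at most $1+C\eta$, and
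$$\partial_u(\chi_\eta f)\le C\eta\langle x\rangle\mathbf 1\{\langle x\rangle\le S\}.$$
Let $\omega(t)=St/(S+t)$ and $\Gamma(x)=(u\cdot x)\,\omega(\langle x\rangle)$. We have $\omega\le S$, $0\le\omega'\le\min\{1,S/t\}$ and $|\omega''|\le2/t$. So $\Gamma$ has bounded gradient and curvature at most $C$. Moreover, $\partial_u\Gamma\ge\|u\|_2^2\,\omega(\langle x\rangle)$ with equality at 0, and $t/2\le\omega(t)\le t$ for $t\le S$.

For a large enough constant $C_1$, set $f_1=\chi_\eta f-C_1\eta\Gamma$ and $g_1=\chi_\eta g-C_1\eta\Gamma$. These functions have bounded gradients and curvature at most $1+C\eta$. They satisfy $\partial_uf_1\le0$ and $\partial_ug_1(0)\ge1-C\eta$.

*Step 2: tilting.* Choose $w$ with $\|w\|_q=1$ at which $\|\cdot\|_q$ is differentiable with gradient $u$. For $1<p<\infty$, take $w_i=\operatorname{sgn}(u_i)|u_i|^{p-1}$. For $p=1$ take $w=u$, and for $p=\infty$ take $w=u/d$. As $a\to\infty$,
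$$\|aw+z\|_q=a+u\cdot z+o(1)$$
uniformly for bounded $z$. Adding $a\,w\cdot x$ to both functions, with $a$ large, therefore gives $f_2,g_2$ with $\|\nabla g_2(0)\|_q-L(f_2)\ge1-C\eta$.

*Step 3: compact support.* With $\eta$ and $a$ fixed, $f_2$ and $g_2$ have bounded gradients and linear growth. Multiplying them by $\chi_{\eta'}$ raises their Lipschitz constants and curvature bounds by $o(1)$ as $\eta'\to0$, and leaves $\nabla g_2(0)$ unchanged.

After a sufficiently fine mollification, we obtain smooth compactly supported $f_3,g_3$ of curvature at most $1+C\eta$, with $L(g_3)-L(f_3)\ge1-C\eta$. None of these operations increases the $L^2$ norm of the difference.

Finally, $\alpha f_3(\cdot/\beta)$ and $\alpha g_3(\cdot/\beta)$ form an admissible pair for suitable $\alpha,\beta=1+O(\eta)$. Thus $\rho\le(1+O(\eta))\int(g-f)^2$. Let $\eta\to0$. ∎

**Proof of Proposition 2.3 (Values of the Design Game).** Admissible pairs satisfy $L(G-F)>1$, so $\rho>0$ by Lemma A.1.

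Take an admissible pair supported in $(0,D)^d$. For any design, averaging over translations of the pair by $z\in[0,R-D]^d$ shows that
$$\tau^0_R\le(R-D)^{-d}\int(G-F)^2. \tag{2}$$
If $F=0$, the same argument bounds $\tau_R$. Admissible pairs with $F=0$ exist, by rescaling any smooth bump.

For $T\ge R$, cover $Q_T$ by $\lceil T/R\rceil^d$ translates of $Q_R$ contained in it. If $g\in\mathrm{Alt}(f)$, then $g|_Q\in\mathrm{Alt}(f|_Q)$ for one of these translates $Q$. Averaging nearly optimal designs for the restrictions of $f$ gives $\tau_T\ge\tau_R/\lceil T/R\rceil^d$. Hence $T^d\tau_T\to\kappa$, and $\kappa<\infty$ by the case $F=0$ of (2).

Since $\tau_R^0\le\tau_R$, it remains to prove that $\liminf R^d\tau_R^0\ge\rho$. Fix $\rho'<\rho$. We claim that for some $S$,
$$\int_{[-S,S]^d}(g-f)^2\ge\rho'$$
whenever $u\in E$, $f,g\in C^2([-S,S]^d,1)$, $\partial_uf\le0$ and $\partial_ug(0)\ge1$.

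Otherwise, take counterexamples with $S\to\infty$ and put $\psi=g-f$. Subtract from $f$ and $g$ a common affine function with zero $u$-derivative, so that $f(0)=0$ and $\nabla f(0)$ is parallel to $u$. Lemma A.1 bounds $\psi(0)$ and $\nabla\psi(0)$. Also $1-\partial_u\psi(0)\le\partial_uf(0)\le0$, so $\nabla f(0)$ is bounded. By Arzelà–Ascoli, along a subsequence $u$ converges and $f,g$ converge locally in $C^1$. By Fatou's lemma, the limit contradicts Lemma A.2. This proves the claim.

Now let $g\in\mathrm{Alt}(f)$ on $Q_R$, and choose $x$ and $u\in E$ with $\partial_ug(x)>L(f)+1$.

- If $x+[-S,S]^d\subset Q_R$, subtract a linear function with $u$-derivative $L(f)$. The claim gives $\int_{Q_R}(g-f)^2\ge\rho'$.
- Otherwise, Lemma A.1 gives $\int_Z(g-f)^2\ge c_1$, where $Z$ is the boundary strip of width $S+1$.

So the measure with density $1+(\rho/c_1)\mathbf 1_Z$ gives every such $(g-f)^2$ an integral of at least $\rho'$. Its mass is $(1+o(1))R^d$, and normalising it completes the proof. ∎

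### A.2 Likelihood Ratios

Let $s>0$, and fix an algorithm with budget $n$ and $r<\infty$ rounds. Let $\psi_1,\dots,\psi_m$ be bounded functions with disjoint supports, and let $\theta_1,\dots,\theta_r\in[0,1]$.

Write $\mathbb P_0$ for the law of the seed and transcript under a target $f_0$. Write $\mathbb P_j$ for their law when the mean response in round $t$ is $f_0+\theta_t\psi_j$. Let $W_{j,t}$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ after $t$ rounds, and set
$$I_{j,t}=\sum_{x\text{ in round }t}\frac{\theta_t^2\psi_j(x)^2}{2s^2},\qquad\pi_t(w)=\frac1m\sum_j\mathbb P_j(W_{j,t}>w),\qquad B=\max\Big\{1,\frac{n\max_j\|\psi_j\|_\infty^2}{2s^2m}\Big\}.$$
Then $\sum_{j,t}I_{j,t}\le Bm$ on every run. Under $\mathbb P_j$, given the past, $\log(W_{j,t}/W_{j,t-1})$ has law $\mathcal N(I_{j,t},2I_{j,t})$.

The first lemma is a truncated second moment bound of the kind used by Ingster and Suslina (2003). The second is a likelihood ratio counterpart of the round-by-round arguments of Agarwal et al. (2017) and Peng and Yang (2026).

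**Lemma A.3** *Suppose $\pi_r(w)\le\gamma$. For any event $A$ and any disjoint events $A_1,\dots,A_m$,*
$$\frac1m\sum_j\mathbb P_j(A)\le\mathbb P_0(A)+\gamma+\sqrt{\mathbb P_0(A)(2\gamma+w/m)},\qquad\frac1m\sum_j\mathbb P_j(A_j)\le\gamma+\frac wm.$$

**Proof** Write $W_j=W_{j,r}$ and $V=m^{-1}\sum_jW_j\mathbf 1\{W_j\le w\}$. For $j\ne k$ we have $\psi_j\psi_k=0$, so $W_jW_k$ is the likelihood ratio for the perturbation $\psi_j+\psi_k$. Hence $\mathbb E_0W_jW_k=1$, even for an adaptive design.

It follows that $\mathbb E_0V^2\le1+w/m$. Since $\mathbb E_0V\ge1-\gamma$, we get $\mathbb E_0(V-1)^2\le2\gamma+w/m$. The first average is at most $\gamma+\mathbb E_0[V\mathbf 1_A]$, and Cauchy–Schwarz gives the first bound. The second average is at most $\gamma+(w/m)\sum_j\mathbb P_0(A_j)$. ∎

**Lemma A.4** *For every $\gamma>0$ there is $c(\gamma)>0$ with the following property. If $0\le t<r$, $w\ge1$ and $Bw\le c(\gamma)\log^{(r-t)}m$, then $\pi_r(m^{1/3})\le\pi_t(w)+\gamma$ and $m^{-2/3}\le\gamma$.*

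**Proof** Let $v,b>0$. The event $\{I_{j,k+1}>b\}$ is determined by the seed and the first $k$ rounds. Therefore
$$\sum_j\mathbb P_j(W_{j,k}\le v,\ I_{j,k+1}>b)\le v\sum_j\mathbb P_0(I_{j,k+1}>b)\le\frac{vBm}b .$$
For $I\le b$, a $\mathcal N(I,2I)$ variable exceeds $2b$ with probability at most $e^{-b/4}$. Hence
$$\pi_{k+1}(ve^{2b})\le\pi_k(v)+Bv/b+e^{-b/4}. \tag{3}$$

Put $x_k=\log^{(r-k)}m$ for $t\le k\le r$, and let $c=c(\gamma)$ be small. Then $x_t\ge1/c$, $x_{k+1}=e^{x_k}\ge2x_k$ and $x_r=m$. Set $v_t=w$, and $v_k=x_k^{1/3}$ for $k>t$.

Apply (3) with $v=v_k$ and $b=x_k/8$, noting that $v_ke^{x_k/4}\le x_ke^{x_k/4}\le v_{k+1}$. The term $Bv/b$ is at most $8c$ for $k=t$. For $k>t$ it is at most $8x_k^{-1/3}$, because $B\le x_t\le x_k^{1/3}$. Summing gives
$$\pi_r(m^{1/3})\le\pi_t(w)+8c+\sum_{k=t}^{r-1}\big(8x_k^{-1/3}+e^{-x_k/32}\big).$$
Since $x_k\ge2^{k-t}/c$, the added terms and $m^{-2/3}$ tend to 0 with $c$, uniformly in $r$ and $t$. ∎

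### A.3 Proofs of the Lower Bounds

**The hard family.** Take an admissible pair supported in $(0,D)^d$, put $\psi=G-F$, and let $z\in[0,D]^d$. The cells
$$z+Dj+(0,D)^d,\qquad j\in\{0,\dots,\lfloor T/D\rfloor-2\}^d,$$
are disjoint and lie in $Q_T$. Number them $1,\dots,m$.

Let $f_0$ consist of a copy of $F$ in every cell. Let $f_j=f_0+\psi_j$ have a copy of $G$ in cell $j$ instead. All these functions lie in $C^2(Q_T,1)$, with $L(f_0)=L(F)$ and $L(f_j)=L(G)$.

Let $A_j$ be the event that the output is correct for $f_j$.

- For estimation, every $A_j$ lies in $A=\{\hat L>L(F)+\frac12\}$, on which the output is wrong for $f_0$.
- For search, $A_j$ forces $\hat x$ into cell $j$, so the $A_j$ are disjoint.

We also use the inequality $\log^{(k)}(Cx)\le\log^{(k)}x+\log C$ for $k,C,x\ge1$.

**Proof of Theorem 2.5 (Sample Complexity Bound – Finite Sample).** Fix any admissible pair, and take $z=0$ and all $\theta_t=1$. For small $c$ we have $T\ge3D$, so $m\ge2$ and $m\asymp N$.

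In both tasks, $\mathbb P_0(A_j)\le1/2$ for all but at most one $j$. Among these indices, choose one whose cell receives at most $2n/m$ queries in $\mathbb P_0$-expectation. The runs under $f_0$ and $f_j$ can be coupled to agree until that cell is queried, also when $s=0$. Thus
$$\tfrac14\le\mathbb P_j(A_j)-\mathbb P_0(A_j)\le2n/m,$$
and so $n\ge cN$.

For $s>0$, the chain rule and data processing give
$$\frac{n\|\psi\|_\infty^2}{s^2m}\ge\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge\frac12\log\frac1{4\delta(1-\delta)}\ge c\ell.$$
Hence $n\ge c\Lambda\ell$. This settles $r=\infty$, and it also shows that $B\le Cn/\Lambda$.

For finite $r$, take $\gamma=1/20$ and suppose that $B\le c(\gamma)\log^{(r)}m$. Apply Lemma A.4 with $t=0$ and $w=1$, and then Lemma A.3. The average success probability is at most $\frac14+\gamma+\sqrt{3\gamma/4}<\frac34$, a contradiction. Therefore $n\ge c\Lambda\log^{(r)}N$. ∎

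**Proof of Theorem 2.6 (Sample Complexity Bound – Exact Constants).**

*Regimes (A) and (B).* Put $H=\log N+\ell$ in (A), and $H=\log^{(r)}N$ in (B). In (B), by passing to subsequences, we may assume that $\ell=O(H)$ or $\ell/H\to\infty$. In the latter case we redefine $H=0$. With $I^*=(\sqrt H+\sqrt\ell)^2$, we have $n^*\sim\Lambda I^*/\rho$ in every case.

Suppose that along a subsequence there are successful algorithms with $n\le(1-4\eta)\Lambda I^*/\rho$, where $\eta\in(0,1/4)$ is fixed.

*Step 1: many cells receive little information in round 1.* Use the hard family with $\int\psi^2$ close to $\rho$ and with $z$ uniform. Let
$$J_j=\sum_{x\text{ in round }1}\frac{\psi_j(x)^2}{2s^2}.$$
For each $x$, $\mathbb E_z\sum_j\psi_j(x)^2\le D^{-d}\int\psi^2$. The first batch is independent of $z$, and $mD^d\sim N$. So eventually
$$\mathbb E\,\frac1m\sum_jJ_j\le\frac{n\int\psi^2}{2s^2mD^d}\le(1-3\eta)I^*.$$

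Let $e_j$ be the error probability under $f_j$, given $z$ and the seed. Fix $z$ and the seed so that the average over $j\ge1$ of
$$J_j/I^*+\eta(e_0+e_j)/(2\delta)$$
is at most $1-2\eta$. By Markov's inequality, this quantity is at most $1-\eta$ for at least $\eta m$ indices. Keep only these alternatives, leave $f_0$ unchanged, and call their number $m$ again. Then
$$m\asymp N,\qquad J_j\le(1-\eta)I^*,\qquad e_0,e_j\le2\delta/\eta .$$

*Step 2: an intermediate oracle.* Define $\mathbb P_j$ as in Section A.2, with $\theta_1=\sqrt{H/I^*}$ and $\theta_t=1$ for $t\ge2$. It differs from the true law under $f_j$ only in round 1. Under $\mathbb P_j$, its log-likelihood ratio against that law is $\mathcal N(I,2I)$, where $I=(1-\theta_1)^2J_j\le(1-\eta)\ell$. By a change of measure and Chebyshev's inequality,
$$\mathbb P_j(A_j^c)\le e^{(1-\eta/2)\ell}\,\frac{2\delta}\eta+\frac8{\eta^2\ell}\longrightarrow0. \tag{4}$$

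*Step 3: the intermediate oracle cannot be detected.* Put $w=e^{(1-\eta/2)H}$. Since $I_{j,1}\le(1-\eta)H$, Chebyshev's inequality gives $\pi_1(w)\le8/(\eta^2H)\to0$ when $H\ne0$. When $H=0$, we have $\pi_1(w)=0$.

In (A), $w=(N/\delta)^{1-\eta/2}$ and $\mathbb P_0(A)\le2\delta/\eta$, so $\mathbb P_0(A)w/m\to0$. Lemma A.3 gives $m^{-1}\sum_j\mathbb P_j(A_j)\to0$, which contradicts (4).

In (B), we have $B=O(I^*)$. If $\ell=O(H)$, then $Bw=o(e^H)=o(\log^{(r-1)}N)$. If $H=0$, then $Bw=O(\ell)=o(\log^{(r-1)}N)$. In either case, Lemma A.4 with $t=1$ gives $\pi_r(m^{1/3})\to0$. Lemma A.3 then contradicts (4) for both tasks.

*Regime (C).* Fix $\eta\in(0,1)$ and consider any algorithm with tolerance $1-\eta$. Pad it so that it makes exactly $n$ queries. For $f\in C^2(Q_T,1)$, let $\mu_f$ be the expected empirical distribution of its queries under $f$. Then
$$\mathrm{KL}(\mathbb P_f\|\mathbb P_g)=\frac n{2s^2}\int(g-f)^2d\mu_f .$$
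For $g\in\mathrm{Alt}(f)$, let $A_g=\{\hat L\le L(f)+\frac12\}$ for estimation, and $A_g=\{\|\nabla(g-f)(\hat x)\|_q\le\eta\}$ for search. On $A_g$ the output is wrong for $g$, so $\mathbb P_g(A_g)\le\delta$. If $\mathbb P_f(A_g)\ge1-\eta$, data processing gives
$$\int(g-f)^2d\mu_f\ge\frac{2s^2}n\big((1-\eta)\ell-\log2\big).$$
For estimation this case always applies once $\delta\le\eta$, and we put $\nu_f=\mu_f$.

For search, let $\nu_f$ be the law under $f$ of a uniform point in a cube of side $h_\eta$ that contains $\hat x$ and lies in $Q_T$. If $\mathbb P_f(A_g)<1-\eta$, Lemma A.1 gives $\int(g-f)^2d\nu_f\ge\eta c_\eta$.

The design $(1-\eta)\mu_f+\eta\nu_f$ does not depend on $g$. Hence
$$\frac\kappa N\ge\tau_T\ge\min\Big\{\frac{2s^2(1-\eta)}n\big((1-\eta)\ell-\log2\big),\ \eta^2c_\eta\Big\}.$$
For large $N$ the minimum must be its first term. Thus $n\ge((1-\eta)^2-o(1))\Lambda\ell/\kappa$. Let $\eta\to0$. ∎

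## B Proofs: Theoretical Properties of LCSE

### B.1 Technical Lemmas

**Lemma B.1** *(Finite Designs) Given $R,\tau>0$ and $\eta\in(0,1)$, there is a finite set $\mathcal G\subset Q_R$ with the following property. For each design $\mu$ there is a design $\mu'$ on $\mathcal G$ such that, for all $\psi\in C^2(Q_R,2)$,*
$$\int\psi^2d\mu\ge\tau\quad\Longrightarrow\quad\int\psi^2d\mu'\ge(1-\eta)\tau .$$

**Proof** Let $\mathcal G$ be a regular grid containing the vertices of $Q_R$. Let $\mu^\sharp$ be the image of $\mu$ under rounding to $\mathcal G$, and let $\nu$ be uniform on the vertices. Put $\mu'=(1-\eta/2)\mu^\sharp+(\eta/2)\nu$.

If $\int\psi^2d\nu\ge2\tau/\eta$, the conclusion holds. Otherwise, Lemma A.1 bounds the Lipschitz constant of $\psi^2$ in terms of $d,R,\tau,\eta$ alone. A fine enough grid then gives $\int\psi^2d\mu^\sharp\ge(1-\eta/2)\tau$. ∎

We now specify the screening step on a block $Q$. Given a design $\mu$ on $k$ points and numbers $a,b,\tau>0$, put $I=(\sqrt a+\sqrt b+2\sqrt k)^2$. Query each point $x$ exactly $n_x=1+\lfloor2s^2I\mu(x)/\tau\rfloor$ times, and let $\bar y(x)$ be the sample mean. Define
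$$\|v\|_n^2=\sum_x\frac{n_xv(x)^2}{2s^2},\qquad U_Q=\sup\big\{L_Q(g):g\in C^2(Q,1),\ \|\bar y-g\|_n<\sqrt k+\sqrt a\big\},$$
with $\sup\emptyset=0$. The statistic $U_Q$ is lower semicontinuous in $\bar y$, hence measurable.

**Lemma B.2** *(Screening) We have $\mathbb P(U_Q<L_Q(f))\le e^{-a}$. Let $t>0$, and suppose that every $g\in C^2(Q,1)$ with $L_Q(g)>L_Q(f)+t$ satisfies $\int(g-f)^2d\mu\ge\tau$. Then $\mathbb P(U_Q>L_Q(f)+t)\le e^{-b}$.*

**Proof** The variable $2\|\bar y-f\|_n^2$ is $\chi^2_k$. Gaussian concentration gives $\mathbb P(\|\bar y-f\|_n\ge\sqrt k+\sqrt v)\le e^{-v}$ for $v>0$, which proves the first claim.

If $U_Q>L_Q(f)+t$, some $g$ in the confidence set has $\|g-f\|_n\ge\sqrt I$. The triangle inequality then gives $\|\bar y-f\|_n\ge\sqrt k+\sqrt b$. ∎

### B.2 Proofs of the Main Theoretical Properties

**Proof of Proposition 3.1 (Elimination Guarantee).** The sequence $m_t$ is nonincreasing, and it reaches 1 after finitely many rounds, at most $r$. If a round $t\ge2$ is executed, then $m_t\ge2$, so
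$$m_t\le\frac{2m}{8^{t-1}\log^{(r-t+1)}m}.$$
For every executed round, $\log(m_t/m_{t+1})\le t\log8+\log^{(r-t+1)}m$. Thus round 1 obeys the stated budget, and round $t\ge2$ costs at most $Cm8^{-t}[1+4^ts^2h^{-4}(\ell+t)]$. These costs are summable.

Let $\vartheta_i$ be the noiseless value of $\hat\vartheta_i$. By the mean value theorem, $|\vartheta_i-\|\nabla f(x)\|_q|\le d^2h$ throughout cube $i$.

Call cube $i$ *inaccurate* in round $t$ if $|\hat\vartheta_i-\vartheta_i|>\lambda2^{-t}h$. This requires one of its $d+1$ sample means to err by more than $\lambda2^{-t}h^2/(2d)$. Given the past, this has probability at most $\delta_t^{\lambda^2}\le\delta_t\delta^{\lambda^2-1}$.

By Markov's inequality, except with probability $2^{-t}\delta^{\lambda^2}$, the best survivor is accurate and fewer than $m_{t+1}$ survivors are inaccurate. In that case, either the best survivor is kept, or an accurate cube with at least as large an estimate is kept. So the largest surviving $\vartheta_i$ drops by at most $2\lambda2^{-t}h$. In the last round $m_{t+1}=1$, so every cube is accurate.

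Summing over rounds, with probability at least $1-\delta^{\lambda^2}$ the returned cube has $\vartheta_i\ge\max_j\vartheta_j-2\lambda h$ and $|\hat\vartheta-\vartheta_i|\le\lambda h$. Both error bounds follow. ∎

**Proof of Theorem 3.2 (Finite Sample Guarantee).** Partition $Q_T$ into cubes of side $h=T/\lceil8d^2T\rceil$, and apply Proposition 3.1 with $\lambda=1$. Here $4d^2h\le1/2$, $h\asymp1$ and $m\asymp N$. ∎

**Proof of Theorem 3.3 (Asymptotic Sample Complexity – Exact Constants).** Fix a small $\eta>0$. Let $v=\rho$ in (A) and (B), and $v=\kappa$ in (C). By Proposition 2.3 and Lemma B.1, we can fix $R\ge1$ and a grid $\mathcal G\subset Q_R$ of $k$ points so that, with $\tau=(1-\eta)vR^{-d}$:

- in (A) and (B), a single design $\mu$ on $\mathcal G$ has $\mathcal E(f,\mu)\ge\tau$ for every $f\in C^2(Q_R,1)$;
- in (C), every such $f$ has a design $\mu_f$ on $\mathcal G$ with $\mathcal E(f,\mu_f)\ge\tau$.

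There are $m\sim N/R^d$ blocks. Take $a=\ell+\log3$. Since $s,a\to\infty$, screening all blocks with parameters $a,b,\tau$ costs at most
$$m\Big(k+\frac{2s^2I}\tau\Big)=(1+o(1))\frac{\Lambda(\sqrt a+\sqrt b)^2}{(1-\eta)v}. \tag{5}$$
Fix a block $Q^*$ with $L_{Q^*}(f)=L(f)$. By Lemma B.2, $U_{Q^*}\ge L(f)$ except with probability $\delta/3$.

*Regime (A).* Take $b=\ell+\log(3m)$. Except with probability $\delta/3$, every block has $U_Q\le L_Q(f)+1$. So $\max_QU_Q\in[L(f),L(f)+1]$ with probability at least $1-\delta$. The cost (5) equals $(1+o(1))n^*/(1-\eta)$.

*The final stage in (B) and (C).* Call a block *bad* if $U_Q>L_Q(f)+1+\eta$. Suppose that $U_{Q^*}\ge L(f)$ and that fewer than $m'$ blocks are bad. Then either $Q^*$ is kept, or some kept block is not bad and has $U_Q\ge L(f)$. In both cases the union $\Omega$ of the kept blocks satisfies
$$L(f)-1-\eta\le L_\Omega(f)\le L(f).$$

Run Algorithm 1 in the remaining $r'$ rounds, with error probability $\delta/3$ and a fixed side $h\le\eta/(4d^2)$ dividing $R$. When it succeeds, the output of LCSE has tolerance $1+4\eta$. This stage costs
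$$O\big(s^2m'(\log^{(r')}N+\ell)\big). \tag{6}$$
Blocks are bad independently of one another. If each is bad with probability at most $\beta$, then
$$\mathbb P(\text{at least }m'\text{ blocks are bad})\le(em\beta/m')^{m'}. \tag{7}$$
It remains to make (7) at most $\delta/3$ and (6) equal to $o(n^*)$.

*Regime (B).* Take $b=\log^{(r)}N+2$, $m'=\lceil m/\log^{(r-1)}N\rceil$ and $r'=r-1$. With $\beta=e^{-b}$, the bound (7) is at most $e^{-m'}$. This is eventually below $\delta/3$, because $m'\ge m/\log N$ and $\ell=o(\log N)$. The cost (6) is $O(\Lambda)=o(n^*)$, and (5) equals $(1+o(1))n^*/(1-\eta)$.

*Regime (C).* On each block, take a regular pilot grid with a small fixed mesh $h_0$ and $k_0$ points. Query each point $\lceil\eta s^2\ell/k_0\rceil$ times. The pilot round eventually costs at most $\eta\Lambda\ell$.

Round the sample means to the nearest multiples of $h_0^2$. Choose $\hat f\in C^2(Q,1)$ within $h_0^2$ of the rounded values, or $\hat f=0$ if there is no such function. There are countably many rounded outcomes, so $\hat f$ and $\mu_{\hat f}$ can be chosen measurably.

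For some fixed $c>0$ and all large $\ell$, all sample means in a given block are within $h_0^2/2$ of the truth with probability at least $1-e^{-c\ell}$. On this event $f$ is itself a candidate, so $|f-\hat f|\le2h_0^2$ on the pilot grid. Apply Lemma A.1 on each grid cube. If $h_0$ was chosen small enough, then
$$\sup_Q|f-\hat f|\le\eta\sqrt\tau,\qquad L_Q(f-\hat f)\le\eta .$$
Any $g\in C^2(Q,1)$ with $L_Q(g)>L_Q(f)+1+\eta$ then lies in $\mathrm{Alt}(\hat f)$. By the triangle inequality, $\int(g-f)^2d\mu_{\hat f}\ge(1-\eta)^2\tau$.

Screen the block in round 2 with the design $\mu_{\hat f}$, with $b=\eta^2\ell$, and with $(1-\eta)^2\tau$ in place of $\tau$. By the calculation in (5), the first two rounds cost at most $(1+O(\eta)+o(1))\Lambda\ell/\kappa$. Apply Lemma B.2 conditionally on the pilot round. After decreasing $c$, each block is bad with probability at most $e^{-c\ell}$.

Take $m'=\lceil me^{-c\ell/2}+8/c\rceil$ and $r'=r-2$. For large $\ell$, the bound (7) is at most $e^{-c\ell m'/4}\le e^{-2\ell}\le\delta/3$. The condition of regime (C) gives $\log^{(r-2)}N\le\min\{e^{o(\ell)},\log N\}$. So (6) is
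$$O\big(s^2[\,me^{-c\ell/2}(e^{o(\ell)}+\ell)+\log N+\ell\,]\big)=o(\Lambda\ell).$$

In every regime we have obtained tolerance $1+4\eta$ with at most $(1+O(\eta)+o(1))n^*$ queries. Rescale $\epsilon$ as in Section 2.1 and let $\eta\to0$. ∎

## C Proofs: The Constants in Dimension One

We use the classical solution of Fuller's problem (Fuller (1960), Zelikin and Borisov (1994)). Let $\xi$ be as in Proposition 2.4, and let $\lambda=\sqrt{(1-2\xi)/(1+2\xi)}=0.2421\ldots$ On $[0,1+\lambda]$, put
$$X(t)=\xi-t+\frac{t^2}2,\qquad Y(t)=-\frac{\xi^2t}2+\frac{\xi t^2}2-\frac{t^3}6+\frac{t^4}{24}.$$
Extend these functions by
$$X(1+\lambda+\lambda t)=-\lambda^2X(t),\qquad Y(1+\lambda+\lambda t)=-\lambda^4Y(t),$$
and by zero from $(1+\lambda)/(1-\lambda)$ onwards. Then $X$ and $Y$ are $C^1$ on $[0,\infty)$, and
$$Y''=X,\qquad X''=-\operatorname{sgn}Y\ \text{a.e.},\qquad|X'|\le1,\qquad\int_0^\infty X^2=\frac{2\xi^3}5 .$$
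These facts can also be checked directly. The matching condition $Y(1+\lambda)=0$ reduces to $(1+\lambda^2)^2=3\lambda(1+\lambda)^2$, which holds because $\lambda+1/\lambda=(3+\sqrt{33})/2$.

**Proof of Proposition 2.4 (Dimension One).** For $k\in\{1,2\}$, let $v_k=2\xi/k$ and $y_k=(1+v_k)^{-1/2}$. Define an odd function $\Psi_k$ by
$$\Psi_k(t)=t-\frac{t^2}2\quad(0\le t\le1+y_k),\qquad\Psi_k(1+y_k+t)=\frac{y_k^2}kX\Big(\frac{kt}{y_k}\Big)\quad(t\ge0).$$
It has compact support and curvature at most $k$. Direct integration gives
$$\int_{\mathbb R}\Psi_k^2=\frac4{15}+\frac{3v_k^2+12v_k+8}{30(1+v_k)^{3/2}}.$$
This equals $0.53678\ldots$ for $k=1$ and $0.53406\ldots$ for $k=2$.

*Upper bounds.* Mollify and slightly rescale $\Psi_1$, and use (2) with $F=0$. This gives $\kappa\le\int\Psi_1^2<0.5368$.

From now on write $\Psi=\Psi_2$, $y=y_2$ and $t_0=1+y=1.832\ldots$ The support of $\Psi$ lies in $(-3,3)$, and $\Psi''=2$ on $(t_0,t_0+\frac12)$.

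Let $f'=0$ on $[-t_0,t_0]$ and $f'=-(\Psi'+y)/2$ elsewhere, and let $g=f+\Psi$. Both functions have curvature at most 1, with $f'\le0$ and $g'(0)=1$. Lemma A.2 gives $\rho\le\int\Psi^2$.

*Lower bound on $\rho$.* Suppose that
$$f,g\in C^2([-3,3],1),\qquad f'\le0,\qquad g'(0)\ge1. \tag{8}$$
Then $\psi=g-f$ satisfies $\psi'(t)\ge1-|t|$ and $|\psi''|\le2$, and so does its odd part $\psi_o$. Put $e=\psi_o-\Psi$. Then $e(0)=0$, and $e'\ge0$ on $[0,t_0]$.

Let $\Pi$ solve $\Pi''=\Psi$ on $[0,3]$ and vanish near 3. Then $\Pi(t_0+t)=(y^4/8)Y(2t/y)$ for $t\ge0$. Hence $\Pi(t_0)=0$, $\Pi'(t_0)<0$, and $\Psi''=-2\operatorname{sgn}\Pi$ almost everywhere beyond $t_0$. The last identity gives $\Pi e''\ge0$ there. Since $\Psi\ge0$ on $[0,t_0]$, we also have $\Pi'\le0$ on that interval. Integration by parts yields
$$\int_0^3\Psi e=-\int_0^{t_0}\Pi'e'+\int_{t_0}^3\Pi e''\ge0 .$$
The even part of $\psi$ is orthogonal to $\Psi$, so
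$$\int_{-3}^3\psi^2\ge\int\Psi^2+\int_{-3}^3(\psi-\Psi)^2. \tag{9}$$
Every admissible pair can be put in the form (8) by a translation, a change of sign and subtraction of a common linear function. Hence $\rho=\int\Psi^2$.

*Strict inequality.* Fix a continuous $\phi$ supported in $[-\frac12,\frac12]$, with $|\phi|\le1$, $\int\phi=0$ and $c_0=\int\phi\Psi^2>0$. We choose small constants $\beta\le0.1$, $\zeta$ and $\theta$, in that order, independently of $f$ and $R$.

Given $f\in C^2([0,R],1)$, call $x\in[3,R-3]$ *critical* if some $g\in C^2([0,R],1)$ satisfies
$$|g'(x)|>L(f)+1,\qquad\int_{x-3}^{x+3}(g-f)^2\le\rho+\zeta .$$
Put such a pair in the form (8). By (9) and Lemma A.1, $\psi$ is within $o(1)$ of $\Psi$ in $C^1$, uniformly as $\zeta\to0$. On $[-t_0,t_0]$ this gives
$$0\ge f'(t)\ge1-|t|-\psi'(t)=o(1).$$
Since $g''\le1$, and $\Psi''=2$ just beyond $t_0$, it also gives $f'(t_0+\beta)-f'(t_0)\le-\beta+o(1)$.

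Thus, in the original coordinates, $f'$ varies by $o(1)$ on $[x-t_0,x+t_0]$, and by at least $\beta-o(1)$ on $[x+t_0,x+t_0+\beta]$. Because $2t_0>3.6$, for small $\zeta$ no two critical points are at a distance in $[\beta,3.6]$.

Let $\{x_i\}$ be a maximal $\beta$-separated set of critical points. Consider the density $1+\theta\sum_i\phi(\cdot-x_i)$, with an additional density $2\rho/c_1$ within distance 4 of the endpoints. Its total mass is $R+O(1)$. Take $g\in\mathrm{Alt}(f)$ and a point $x$ with $|g'(x)|>L(f)+1$. There are three cases.

- If $x\notin[3,R-3]$, the weighted integral of $(g-f)^2$ is at least $2\rho$, by Lemma A.1.
- If the unweighted integral over $[x-3,x+3]$ exceeds $\rho+\zeta$, the weighted integral is at least $(1-\theta)(\rho+\zeta)$.
- Otherwise $x$ is critical and lies within $\beta$ of one $x_i$, and no other translate of $\phi$ meets $[x-3,x+3]$. By (9), the weighted integral is at least $\rho+\theta c_0/2$ when $\beta$ and $\zeta$ are small.

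For small $\theta$, all three bounds exceed $\rho$ by a fixed amount. Normalising the density and letting $R\to\infty$ gives $\kappa>\rho$. ∎
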